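# On the approximability of supported Kalai-Smorodinsky solutions with more than two objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Nguyen, Nguyen and Vu compute a Kalai-Smorodinsky (KS) solution of the bi-objective spanning tree problem by solving weighted sums. Their criterion selects a supported efficient solution whose worst normalized objective is smallest. This paper determines how far the approach extends to $d$ objectives. Throughout, the output must be supported, and it is compared with the best extreme supported solution. We first show that the ratio $d-1$ is attainable in polynomial time whenever weighted sums can be minimized in polynomial time. Next, we prove that this ratio is optimal: for every fixed $d\ge3$, any smaller constant ratio is NP-hard for minimum $s$-$t$ cuts. For spanning trees with $O(d)$ edges, an algorithm that sees the objectives only through a weighted-sum solver needs $2^{\Omega(d)}$ calls to attain $d-1-\varepsilon$. Finally, we consider unrestricted spanning tree algorithms, with $d$ part of the input. The ratio $d-d^{\beta}$ is NP-hard for every fixed $\beta\in(0,1)$, and under the Exponential Time Hypothesis, $d-1$ is optimal up to an additive constant.

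**Keywords:** Multi-Objective Combinatorial Optimization · Kalai-Smorodinsky solution · Supported efficient solution · Hardness of approximation

## 1 Introduction

In multi-objective combinatorial optimization, a solution is *supported* if it minimizes a positively weighted sum of the objectives. Such solutions are attractive because a single-objective solver produces them, and the weights explain why they were chosen. The Kalai-Smorodinsky (KS) criterion [12] gives a rule for choosing among them. It measures each objective on the scale from its Utopia value to its Nadir value, and minimizes the worst of these measurements.

Nguyen et al. [15] applied this rule to bi-objective spanning trees. Their binary search makes $O(\log U)$ weighted-sum calls, where $U$ bounds the objective values, and they note that it applies to general bi-objective problems. The search rests on a planar fact: the best vertex of the convex hull is an endpoint of the edge that crosses the Utopia-Nadir line. The KS criterion makes sense for any number $d$ of objectives, so we ask what remains of their result when this fact is no longer available.

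Equal weights on the normalized objectives give a solution within a factor $d$ of the best feasible one. This is a standard argument in min-max regret optimization [1], and Bazgan et al. [3] show that supported solutions cannot guarantee a smaller factor against all feasible solutions. That limitation concerns existence. It does not apply when, as in [15], the benchmark is itself supported. On the computational side, the closest result known to us is due to Kalavadia et al. [13]. For a path planning problem, they prove that choosing the weighted sum that best approximates a weighted maximum is NP-hard. Relatedly, finding an optimal vertex of an unbounded polyhedron is NP-hard in variable dimension [7]. These results concern exact optimization. We know of no earlier ratio below $d$ for $d\ge 3$, nor of a constant-factor lower bound for three objectives.

We show that the threshold is $d-1$. Our algorithm attains this ratio against the best extreme supported solution, so exact solvability for two objectives is its first case. The ratio cannot be improved by an efficient method based only on weighted sums, even for spanning trees. Unless P = NP, it cannot be improved by any polynomial-time method for minimum cuts. In particular, the best ratio for three-objective cuts is exactly 2.

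Unrestricted algorithms for spanning trees need separate treatment. For fixed $d$, all extreme supported points can be listed in time $m^{O(d)}$ on a graph with $m$ edges [8]. We show that the exponent must grow with any gain over the ratio $d$. Under the Strong Exponential Time Hypothesis, for $2\le k\le d-2$, the ratio $d-k-\varepsilon$ is not attainable in time $O(m^{k-\varepsilon})$.

Our constructions use several known ideas. The exponential oracle bound uses a deformed cube of the Klee-Minty and Goldfarb type (see [2]). Carstensen [4] showed that parametric cuts can have exponentially many breakpoints, and Disser and Skutella [5] made a parametric flow enumerate the candidates of a Partition instance. Our cut reduction combines such an enumeration with the simulation of circuits by geometrically decreasing capacities [9].

Section 2 defines the problem and describes the geometry shared by our hard instances. Section 3 gives the algorithm. Section 4 proves the lower bounds, and Section 5 discusses what remains open.

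## 2 Kalai-Smorodinsky solution for $d$ objectives

### 2.1 KS solution over the supported set

Let $\mathcal X$ be a finite set and let $f:\mathcal X\to\{0,\dots,U\}^d$, with $d\ge2$, be the objectives to minimize. We write $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the maximum norm.

Let $x^j$ minimize $(f_j,f_1,\dots,f_d)$ lexicographically. The *Utopia point* $u$ and the *Nadir point* $\nu$ are given by $u_i=f_i(x^i)$ and $\nu_i=\max_j f_i(x^j)$. We assume $\nu_i>u_i$ for all $i$, and put
$$\rho(x)=\max_i\frac{f_i(x)-u_i}{\nu_i-u_i}.$$
For $d=2$, this is the criterion of [15]. For $d\ge3$, the value $\nu_i$ may be smaller than the maximum of $f_i$ over the efficient set [6]. Our lower bounds also hold if $\nu$ is defined by these maxima, and our algorithm works with any $\nu>u$ supplied to it.

Let $D=\operatorname{conv}f(\mathcal X)+\mathbb R^d_+$. A solution $x$ is *supported* if it minimizes $w\cdot f$ for some $w$ with positive entries. It is *extreme supported* if $f(x)$ is a vertex of $D$. Extreme supported solutions are supported, and every positive $w$ has an extreme supported minimizer.

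**Definition 1.** Let $\kappa$ be the minimum of $\rho$ over the extreme supported solutions. An algorithm *attains the ratio* $\alpha$ if it returns a supported solution $x$ with $\rho(x)\le\alpha\kappa$.

**Definition 2.** A *weighted-sum call* takes a nonzero rational $w\ge0$ and returns a minimizer $x$ of $w\cdot f$, together with $f(x)$. A *weighted-sum algorithm* may know $\mathcal X$, $d$ and $U$, but accesses $f$ only through such calls.

Definition 3 of [15] takes the minimum over all supported solutions. Unless P = NP, the polynomial-time theorem of [15] has to be read with the benchmark $\kappa$ instead. This follows from the usual Partition reduction (cf. [14]). Given positive integers $c_1,\dots,c_n$, take a chain of triangles, the $j$-th having edge vectors $(1,1)$, $(2+c_j,2)$ and $(2,2+c_j)$. Every efficient tree minimizes $f_1+f_2$, and one has $\rho=1/2$ exactly when the integers can be split evenly.

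This distinction does not affect our lower bounds. Using the benchmark of all supported solutions, or requiring an extreme supported output, only makes Definition 1 harder to satisfy.

### 2.2 Clustered instances

Translating $f$ or multiplying it by a positive number changes neither $\rho$ nor supportedness. We therefore describe instances by rational vectors of either sign. For spanning trees, adding a constant to all edge weights and clearing denominators gives positive integer weights.

Parallel edges are used only for brevity. All our edge vectors $y$ have entries greater than $-1$. An edge can then be replaced by a path of two edges with vectors $y$ and $-\mathbf 1$. Every efficient tree contains the second edge, and contracting it recovers the original instance.

Fix an integer $q$ with $2\le q<d$ and a number $\varepsilon\in(0,1]$. Let $\delta=1/\lceil 5q^2/\varepsilon\rceil\le1/20$. The *centers* are the vectors
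$$g=e_1+\dots+e_q,\qquad b_i=qe_i\quad(i\le q),\qquad a_j=q\mathbf 1-(q+3\delta)e_j\quad(j\le d).$$
The center $g$ is a good compromise and is the average of the poor compromises $b_i$. The vectors $a_j$ serve to fix the Utopia and Nadir points.

A vector is *near* a center if their distance in the maximum norm is at most $\delta$. A solution is near a center if its objective vector is. An instance is *clustered* if every efficient solution is near a center and each $a_j$ has a solution near it. A solution near $g$ is *balanced*.

**Proposition 1.** *Suppose that a clustered instance has a balanced extreme supported solution. Then every supported $x$ with $\rho(x)\le(q-\varepsilon)\kappa$ is balanced.*

*Proof.* Some solution is near $a_j$, so $u_j\le-2\delta$. Since $x^j$ is efficient and $a_j$ is the only center with a negative $j$-th entry, $x^j$ is near $a_j$. Thus $u_j\in[-4\delta,-2\delta]$. Under either definition of the Nadir point, it also follows that $\nu_i\in[q-\delta,q+\delta]$. Hence $q+\delta\le\nu_i-u_i\le q+5\delta$.

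The balanced extreme supported solution gives $\kappa\le(1+5\delta)/q\le1/q+3\delta$. An efficient $x$ that is not balanced has $f_i(x)\ge q-\delta$ for some $i$, so
$$\rho(x)\ge\frac{q+\delta}{q+5\delta}\ge1-2\delta.$$
Finally, $(q-\varepsilon)\kappa\le1-\varepsilon/q+3q\delta<1-2\delta$, because $(3q+2)\delta\le4q\delta<\varepsilon/q$. □

We normalize weights to lie in the hyperplane $W=\{w\in\mathbb R^d:w\cdot g=1\}$. For $w\in W$,
$$\min_i w\cdot b_i\le1,\quad\text{with equality if } w_1=\dots=w_q=1/q.\tag{1}$$
If moreover $w\ge0$ and $w_{q+1},\dots,w_d\in[1,2]$, then for every $j$,
$$w\cdot a_j=q\sum_{i\ne j}w_i-3\delta w_j\ge q-6\delta>3/2.\tag{2}$$

## 3 Algorithm for approximating KS solutions

### 3.1 Algorithm construction

Each $x^j$ is obtained by one call whose weights are powers of $U+1$. We may thus change coordinates so that $u=0$ and $\nu=\mathbf 1$. In this section, $D\subseteq\mathbb R_+^d$ and $\rho(x)=\|f(x)\|$.

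Rounding a point of a facet of $D$ to a vertex can lose a factor $d$, whereas rounding from a face of lower dimension loses at most $d-1$. We start where the Utopia-Nadir line enters $D$ and follow at most $d$ rays to reach such a face.

We use the following results of Grötschel, Lovász and Schrijver [10, Sections 6.4 and 6.5]. Suppose that a pointed rational polyhedron is given by a linear optimization oracle and a bound on the encoding length of its vertices and extreme rays. Then, in oracle-polynomial time, one can:

- optimize a linear function over its intersection with an explicitly given polyhedron;
- find a linear function whose minimizers form the smallest face containing a given point;
- write a point of a bounded face as a convex combination of affinely independent vertices of that face.

Weighted-sum calls provide such an oracle for $D$, since a linear function with a negative coefficient is unbounded below along the corresponding $e_i$.

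### 3.2 Algorithm statement

> **Procedure 1** ROUND($z$), for $z\in D$
>
> 1. Find $p$ minimizing $\mathbf 1\cdot p$ subject to $p\in D$ and $p\le z$.
> 2. Write $p$ as a convex combination of affinely independent vertices of the smallest face $G$ containing $p$. Let $v$ have the largest coefficient.
> 3. Find weights uniquely minimized over $D$ at $v$, and return the solution given by that call.

**Lemma 1.** *ROUND($z$) returns an extreme supported solution $x$. If $z$ lies in a face of dimension at most $d-2$, then $\rho(x)\le(d-1)\|z\|$.*

*Proof.* If $G$ were unbounded, it would have a nonzero recession direction $r\ge0$. As $p$ is in the relative interior of $G$, we would have $p-tr\in G$ for small $t>0$, contrary to Step 1. So $G$ is bounded and the procedure is well defined.

Every face of $D$ is the set of minimizers of some $w\ge0$. Since $p\le z$, each face containing $z$ contains $p$. Under the hypothesis, $\dim G\le d-2$, so Step 2 uses at most $d-1$ vertices. All of them are nonnegative, and hence $v\le(d-1)p\le(d-1)z$. □

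> **Algorithm 1** Find an approximate KS solution
>
> 1. Compute $t_0=\min\{t:t\mathbf 1\in D\}$ and put $z^0=t_0\mathbf 1$.
> 2. Find $w\ge0$ with $\mathbf 1\cdot w=1$ whose minimizers form the smallest face $F$ containing $z^0$.
> 3. For each $i$ with $w_i<1$, let $z^i$ be the last point of $D$ on the ray from $z^0$ in the direction $r^i=w_i\mathbf 1-e_i$.
> 4. Apply ROUND to $z^0$ and to each $z^i$. Return the solution with the smallest $\rho$.

Step 2 is possible because $z^0$ is on the boundary of $D$. The points in Step 3 exist because the $i$-th entry of $r^i$ is negative.

**Lemma 2.** *One of the points rounded in Step 4 lies in a face of dimension at most $d-2$ and has norm at most $\kappa$.*

*Proof.* Let $v$ be a vertex with $\|v\|=\kappa$. Then $\kappa\mathbf 1\in D$, so $t_0\le\kappa$. If $\dim F\le d-2$, the point $z^0$ suffices.

Otherwise, $F$ is a facet, with affine hull $H=\{y:w\cdot y=t_0\}$. Since $w\cdot r^i=0$, each $z^i$ lies on the relative boundary of $F$, and thus in a face of dimension at most $d-2$. Writing $z^i=z^0+s_ir^i$, we have $\|z^i\|=t_0+s_iw_i$. We are done if some $w_i=0$, so assume $0<w_i<1$ for all $i$.

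Suppose that $\|z^i\|>\kappa$ for all $i$. Then the point
$$z^0+\frac{\kappa-t_0}{w_i}\,r^i=\kappa\mathbf 1-\frac{\kappa-t_0}{w_i}\,e_i$$
comes strictly before $z^i$ on its ray. As $z^0$ is in the relative interior of $F$, so are these $d$ points. The same holds for their convex hull, which is $\Delta=\{y\in H:y\le\kappa\mathbf 1\}$.

The point $v'=v-(w\cdot v-t_0)\mathbf 1$ lies in $H$ and satisfies $v'\le v$, so $v'\in\Delta\subseteq D$. A vertex of $D$ is not dominated in $D$, which forces $v'=v$. Thus a vertex lies in the relative interior of a face of dimension $d-1\ge1$, a contradiction. □

**Theorem 1.** *For every $d\ge2$, Algorithm 1 returns an extreme supported solution $x$ with $\rho(x)\le(d-1)\kappa$. The number of weighted-sum calls and the remaining computation are polynomial in $d$ and $\log U$.*

*Proof.* The ratio follows from Lemmas 1 and 2. The algorithm performs $O(d)$ of the operations listed in Section 3.1, and the vertices of $D$ have encoding length polynomial in $d$ and $\log U$. □

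## 4 Lower bounds

### 4.1 Weighted-sum algorithms

In this subsection, $d\ge3$ and $q=d-1$. Let $B$ be a finite set of vectors, each near some $b_i$, and define
$$\Phi(\lambda)=\min_{w\in W,\ w_d=\lambda}\ \max_{y\in B}\ (1-w\cdot y).$$
We only use sets $B$ for which the minimum is attained for every real $\lambda$. Then $\Phi$ is convex, being a partial minimum of a convex function. Divide $[1,2]$ into $N$ equal closed intervals $A_1,\dots,A_N$. The next lemma hides a balanced solution at a breakpoint of $\Phi$.

**Lemma 3.** *Suppose that, on $[1,2]$, the minimum defining $\Phi$ is attained at positive weights, and that the values and slopes of $\Phi$ have absolute value at most $\delta/4$. Suppose also that $\Phi$ is affine on none of the $A_J$. Then every weighted-sum algorithm for spanning trees that attains the ratio $q-\varepsilon$ with probability at least $2/3$ makes at least $N/3$ expected calls on some instance with $|B|+d+1$ edges.*

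*Proof.* Let $\ell_J(\lambda)=p+s\lambda$ agree with $\Phi$ at the ends of $A_J$. By convexity, the set where $\ell_J>\Phi$ is nonempty and contained in the interior of $A_J$. Put $y_J=(1-p)g-se_d$, so that $w\cdot y_J=1-\ell_J(w_d)$ on $W$. Since $|s|\le\delta/4$ and $|p|\le3\delta/4$, the vector $y_J$ is near $g$.

Join two nodes by parallel edges carrying the vectors of $B\cup\{a_1,\dots,a_d\}$, and by one more edge $e^*$. In instance $J\in\{1,\dots,N\}$, the vector of $e^*$ is $y_J$. In instance $0$, it is $q\mathbf 1$, which is dominated by $a_1$. The solver breaks ties by a fixed order in which $e^*$ comes last.

Instance $J\ge1$ is clustered. Choose $\lambda\in A_J$ with $\ell_J(\lambda)>\Phi(\lambda)$ and a positive $w$ attaining $\Phi(\lambda)$. For these weights, $y_J$ is strictly better than every vector of $B$, and by (2) it is strictly better than every $a_j$. Thus $e^*$ is extreme supported, and it is the only balanced solution. By Proposition 1, the algorithm returns $e^*$ with probability at least $2/3$. On instance $0$, it does so with probability at most $1/3$.

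Consider a call $w$ whose answers on instances $0$ and $J$ differ. Then $y_J$ is its unique minimizer in instance $J$. We have $w\cdot g>0$, since otherwise $a_d$ would be better, so we may assume $w\in W$. Now
$$\ell_J(w_d)>\max_{y\in B}(1-w\cdot y)\ge\Phi(w_d),$$
so $w_d$ lies in the interior of $A_J$. Each call therefore distinguishes instance $0$ from at most one instance $J$.

With the same random bits, the runs on instances $0$ and $J$ agree until such a call occurs. Hence, for each $J$, the run on instance $0$ contains such a call with probability at least $1/3$. Summing over $J$ proves the lemma. □

**Theorem 2.** *Let $d\ge3$ and $\varepsilon\in(0,1]$. Consider a weighted-sum algorithm for $d$-objective spanning trees that attains the ratio $d-1-\varepsilon$ with probability at least $2/3$. Its worst-case expected number of calls is*

1. *$\Omega(\sqrt U)$ on graphs with $O(\sqrt U)$ edges, for fixed $d$ and $\varepsilon$;*
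2. *at least $2^{d-3}/3$ on graphs with $O(d)$ edges and $\log U=O(d\log(d/\varepsilon))$.*

*Proof.* 1. Let $c=\delta/16$ and $\lambda_j=1+j/N$, and take
$$B=\{b_i+c(\lambda_j^2g-2\lambda_je_d):1\le i\le q,\ 0\le j\le N\}.$$
By (1), $\Phi(\lambda)=c\max_j(2\lambda_j\lambda-\lambda_j^2)$, and the minimum is attained at $w_1=\dots=w_q=1/q$. On $[1,2]$, the values and slopes lie in $[0,4c]$, and the midpoint of each $A_J$ is a breakpoint. Lemma 3 applies. Since $\Phi(\lambda_j)=c\lambda_j^2$, all entries of the instances are multiples of $c/N^2$. Thus $U=O(N^2)$, and there are $O(N)$ edges.

2\. Let $\eta=\delta/(4q)$, and let $B$ consist of the $2q-1$ vectors
$$b_1,\qquad b_2\pm\eta^2(2e_d-3g),\qquad b_i\pm\bigl(2\eta(b_{i-1}-b_1)-\eta^ig\bigr)\quad(3\le i\le q).$$
Each is near the corresponding $b_i$. For $w\in W$ with $w_d=\lambda$, put $s_1=\lambda-1$ and $s_i=q(w_i-w_1)/\eta^i$ for $2\le i\le q$. The two vectors of index $i\ge2$ have weighted values $qw_i\pm\eta^i(2s_{i-1}-1)$.

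Define $\tau_1=\lambda-1$ and $\tau_i=|2\tau_{i-1}-1|$. We claim that
$$\Phi(\lambda)=\frac1q\sum_{i=2}^q\eta^i\tau_i.\tag{3}$$
A number $\theta$ satisfies $\theta\ge\max_{y\in B}(1-w\cdot y)$ exactly when the slacks
$$\sigma_1=\theta-1+qw_1,\qquad\sigma_i=\theta-1+qw_i-\eta^i|2s_{i-1}-1|\quad(2\le i\le q)$$
are nonnegative. Suppose that they are. Let $S$ be their sum and let $E_i=\eta^i|s_i-\tau_i|$. From
$$\eta^is_i=\sigma_i-\sigma_1+\eta^i|2s_{i-1}-1|$$
we obtain $E_i\le S+2\eta E_{i-1}$. As $E_1=0$, induction gives $E_i\le2S$. Summing the slacks yields
$$q\theta=S+\sum_{i=2}^q\eta^i|2s_{i-1}-1|\ \ge\ S+\sum_{i=2}^q(\eta^i\tau_i-2\eta E_{i-1})\ \ge\ (1-4q\eta)S+\sum_{i=2}^q\eta^i\tau_i.$$
Since $4q\eta\le1$, the number $\theta$ is at least the right side of (3).

Conversely, let $\theta$ equal the right side of (3). Set $qw_1=1-\theta$ and $qw_i=1-\theta+\eta^i\tau_i$ for $2\le i\le q$. Then $w\in W$, all $s_i=\tau_i$, and all slacks vanish. This proves (3).

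For $\lambda\in[1,2]$, each $\tau_i$ lies in $[0,1]$, so these weights are positive. By induction, $\tau_i$ maps each of the $2^{i-1}$ equal subintervals of $[1,2]$ affinely onto $[0,1]$. The values and slopes of $\Phi$ are therefore bounded in absolute value by $\sum_{i\ge2}2^{i-1}\eta^i\le4\eta^2\le\delta/4$.

Take $N=2^{q-2}$. On each $A_J$, the functions $\tau_1,\dots,\tau_{q-1}$ are affine and $\tau_q$ is not, so Lemma 3 applies. All entries of the instances are multiples of $\eta^q/(qN)$, which gives the bound on $\log U$. □

### 4.2 Minimum cuts with a fixed number of objectives

The instances above are easy for an algorithm that reads the edge weights. We now show that the threshold persists when the whole input is visible. In the $d$-objective minimum $s$-$t$ cut problem, each arc of a directed graph has $d$ nonnegative integer capacities, written in binary. Its weighted sums are ordinary minimum cut problems, so Theorem 1 attains the ratio $d-1$ in polynomial time.

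Let $q=d-1\ge2$. Take a Subset Sum instance with positive integers $c_1,\dots,c_n$, total $K$ and integer target $T\in[0,K]$. Put $C=2^n+K$ and $\gamma=\delta/(10C)$. The binary digits of the last weight will encode a subset.

We introduce binary variables $x_i,x_i'$ at *levels* $i=1,\dots,n+1$. For a real $\lambda$, write $\mu=2^n(\lambda-1)$. The *inputs* of $x_i$ and $x'_i$ are, for $i\le n$,
$$I_i=\mu-\sum_{j<i}2^{n-j}(1-x'_j)-2^{n-i}+\tfrac14,\qquad I'_i=-\mu+\sum_{j<i}2^{n-j}x_j+2^{n-i}-\tfrac34.$$
At the last level, they are
$$I_{n+1}=\sum_{j\le n}c_jx_j-T+\tfrac14,\qquad I'_{n+1}=\sum_{j\le n}c_jx'_j-(K-T)+\tfrac14.$$
Define polynomials $H^0$ and $H^1$ in the binary variables by
$$H^0+\lambda H^1=-\sum_{i=1}^{n+1}\gamma^i(x_iI_i+x_i'I_i').\tag{4}$$
The polynomial $H^1$ is linear, and $|H^1|\le2C\gamma$. The polynomial $H^0$ is quadratic, and its products have nonpositive coefficients. At $\lambda=0$, all inputs have absolute value at most $2C$, so $|H^0|\le8C\gamma$.

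List the vectors $a_1,\dots,a_d,b_1,\dots,b_q$ as $o_0,\dots,o_{L-1}$, and put $o_L=(1-\gamma^{n+2})g$. A *configuration* is a triple $(x,x',l)$ with $0\le l\le L$, in which $l=L$ is allowed only if $x_{n+1}=x'_{n+1}=1$. Its objective vector is
$$f=o_l+H^0g+H^1e_d.\tag{5}$$
Since $8C\gamma+\gamma^{n+2}\le\delta$, this instance is clustered, and a configuration is balanced exactly when $l=L$. For $w\in W$ and $\lambda=w_d$, the value $w\cdot f$ is the sum of $w\cdot o_l$ and (4).

We realize (5) as a cut function in the standard way [16]. Encode $l$ by binary variables $z_1\ge\dots\ge z_L$, so that $o_l=o_0+\sum_hz_h(o_h-o_{h-1})$. Require also $z_L\le x_{n+1}$ and $z_L\le x'_{n+1}$. Replace each constraint $v\le v'$ by a penalty $\Lambda v(1-v')$ in every objective, where $\Lambda$ exceeds the sum of the absolute values of all coefficients. Every assignment violating a constraint is then dominated.

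Create one node per variable, with the value 1 meaning the source side. For $\beta\ge0$, the terms $\beta v(1-v')$, $\beta v$ and $\beta(1-v)$ correspond to arcs $(v,v')$, $(v,t)$ and $(s,v)$ of capacity $\beta$. Because $-\beta vv'=\beta v(1-v')-\beta v$, each objective is a constant plus a sum of such terms. After clearing denominators, the network has polynomial encoding length.

**Lemma 4.** *Let a configuration minimize $w\cdot f$, where $w\in W$ and $\lambda=w_d$. Then every variable with input at least $1/4$ equals $1$, and every variable with input at most $-1/4$ equals $0$.*

*Proof.* Suppose that a variable at level $i$ violates the claim, and flip it. Its own term in (4) decreases by at least $\gamma^i/4$. The variable occurs in no input of level at most $i$. It occurs in at most one input of each higher level, with coefficient at most $C$.

If the flip forbids the current choice $l=L$, replace $o_L$ by the best of $b_1,\dots,b_q$. By (1), this costs at most $\gamma^{n+2}$. The increases thus total at most $C\sum_{h>i}\gamma^h\le2C\gamma^{i+1}<\gamma^i/4$, contradicting optimality. □

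**Theorem 3.** *For all fixed $d\ge3$ and $\varepsilon\in(0,1]$, attaining the ratio $d-1-\varepsilon$ for the $d$-objective minimum $s$-$t$ cut problem is NP-hard.*

*Proof.* Suppose first that some supported configuration is balanced, and take weights in $W$ that it minimizes. We show by induction that $x_i+x_i'\le1$ for $i\le n$. If this holds below level $i$, then
$$I_i+I_i'=\sum_{j<i}2^{n-j}(x_j+x_j'-1)-\tfrac12\le-\tfrac12.$$
One of the two inputs is at most $-1/4$, and its variable is $0$ by Lemma 4.

Since $x_{n+1}=x'_{n+1}=1$, Lemma 4 and integrality give $\sum_jc_jx_j\ge T$ and $\sum_jc_jx'_j\ge K-T$. The two sums total at most $K$, so the first equals $T$. The Subset Sum instance is solvable.

Conversely, let $\xi\in\{0,1\}^n$ satisfy $\sum_jc_j\xi_j=T$. Put $\lambda=1+\sum_j2^{-j}\xi_j$ and $w=(1/q,\dots,1/q,\lambda)$, and consider any minimizer. We show by induction that $x_i=\xi_i$ and $x_i'=1-\xi_i$ for $i\le n$. If this holds below level $i$, then
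$$I_i=R+\tfrac14,\qquad I_i'=-R-\tfrac34,\qquad\text{where } R=\sum_{j\ge i}2^{n-j}\xi_j-2^{n-i}.$$
Here $R\ge0$ if $\xi_i=1$, and $R\le-1$ if $\xi_i=0$. Lemma 4 completes the induction.

Consequently $I_{n+1}=I_{n+1}'=1/4$, both last variables equal 1, and $l=L$ is allowed. By (1) and (2), it is strictly the best choice of $l$. Every minimizer is therefore balanced, and one of them is extreme supported.

By Proposition 1, an algorithm with ratio $d-1-\varepsilon$ returns a balanced configuration if and only if the Subset Sum instance is solvable. □

### 4.3 Spanning trees with many objectives

We return to spanning trees, now with no restriction on the algorithm. We reserve $k=d-q$ objectives to encode a truth assignment.

**Lemma 5.** *Let $\varphi$ be a CNF formula with $n$ variables and $M\ge1$ nonempty clauses, and let $N=2^{\lceil n/k\rceil}$. In time $N\cdot\operatorname{poly}(n,M,d,1/\varepsilon)$, one can construct a clustered spanning tree instance on a series-parallel graph with $O(kNM+d)$ edges such that:*

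1. *if $\varphi$ is satisfiable, some extreme supported tree is balanced;*
2. *if some supported tree is balanced, $\varphi$ is satisfiable.*

*Proof.* After adding unused variables, split the variables into $k$ blocks of size $\lceil n/k\rceil$. Number the assignments of each block by $s=0,\dots,N-1$. Put $\alpha_s=1+s/N$ and $\beta_s=\alpha_s+1/(2N)$. The intervals $[\alpha_s,\beta_s]$ are disjoint subsets of $[1,2]$.

Take nodes $v_0,\dots,v_M$. Whenever assignment $s$ of block $l$ makes a literal of clause $h$ true, join $v_{h-1}$ to $v_h$ by a path of two edges through a new node. We call this path a *link* of type $(l,s)$. Let $V$ be the final number of nodes and let $\gamma=\delta/(2V)$. The two edges of the link have vectors
$$g+\gamma(\alpha_sg-e_{q+l})\qquad\text{and}\qquad g+\gamma(e_{q+l}-\beta_sg).$$
For $w\in W$, their weighted values are
$$1+\gamma(\alpha_s-w_{q+l})\qquad\text{and}\qquad1+\gamma(w_{q+l}-\beta_s).\tag{6}$$
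Finally, join $v_0$ to $v_M$ by *special* edges with vectors $b_1,\dots,b_q,a_1,\dots,a_d$.

A tree has $V-1$ edges, at most one of which is special. Each link edge is within $2\gamma$ of $g$. After subtracting $(V-2)g$ from $f$, a tree is near the vector of its special edge if it has one, and near $g$ otherwise. The instance is thus clustered, and the balanced trees are those without a special edge.

1. Given a satisfying assignment, put $w_1=\dots=w_q=1/q$. Let $w_{q+l}$ be the midpoint of the interval corresponding to the assignment of block $l$. By (6), there is a path from $v_0$ to $v_M$ whose edges all have value less than 1. Special edges have value at least 1 by (1) and (2), so no minimum spanning tree contains one. All minimizers are balanced, and one is extreme supported.

2. Let a balanced tree be minimum for a positive $w\in W$. Its path from $v_0$ to $v_M$ uses one link for each clause. Every edge of this path has value at most 1, since otherwise exchanging it for the best $b_i$ would improve the tree. By (6), a link of type $(l,s)$ on the path satisfies $w_{q+l}\in[\alpha_s,\beta_s]$. As the intervals are disjoint, the path uses at most one assignment of each block. Together, these assignments satisfy every clause. □

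All entries are multiples of $\gamma/(2N)$, so the integer weights are polynomial in the graph size and $1/\varepsilon$. The subdivision of Section 2.2 makes the graph simple and keeps it series-parallel.

We use two standard hypotheses [11]. The Exponential Time Hypothesis (ETH) states that, for some $s>0$, 3-SAT cannot be solved in time $2^{sn}\operatorname{poly}(n,M)$. The Strong Exponential Time Hypothesis (SETH) implies that CNF-SAT cannot be solved in time $2^{sn}\operatorname{poly}(n,M)$ for any $s<1$.

**Theorem 4.** *The following hold for spanning trees of simple series-parallel graphs with $m$ edges and polynomially bounded positive integer weights.*

1. *For every fixed $\beta\in(0,1)$, attaining the ratio $\max\{1,d-d^\beta\}$ is NP-hard when $d$ is part of the input.*
2. *Under SETH, for fixed integers $2\le k\le d-2$ and fixed $\varepsilon\in(0,1]$, no algorithm attains the ratio $d-k-\varepsilon$ in time $O(m^{k-\varepsilon})$.*
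3. *Under ETH, for every polynomial-time algorithm with $d$ part of the input, there is a constant $k$ such that, for each $d\ge k+2$, the algorithm fails to attain the ratio $d-k-1$.*

*Proof.* By Proposition 1 and Lemma 5, an algorithm with ratio $d-k-\varepsilon$ decides $\varphi$: its output has no special edge exactly when $\varphi$ is satisfiable.

1. Take $k=n$, $\varepsilon=1$ and $d=(n+2)^{\lceil1/\beta\rceil}$. Then $N=2$, the construction is polynomial, and $\max\{1,d-d^\beta\}\le d-k-1$.

2. We have $m=O(2^{n/k}M)$ and $k-\varepsilon\ge1$. The construction and the algorithm together take time $2^{(1-\varepsilon/k)n}\operatorname{poly}(n,M)$, contrary to SETH.

3. Let the running time have degree $c\ge1$, and choose $k>c/s$, where $s$ is the constant of ETH. For any fixed $d\ge k+2$, the ratio $d-k-1$ would solve 3-SAT in time $2^{cn/k}\operatorname{poly}(n,M)$, a contradiction. □

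## 5 Conclusion

We have shown that the exact computation of the extreme supported KS solution for two objectives is the first case of a $(d-1)$-approximation, and that this ratio is optimal in general. The obstacle is computational. In our hard instances, an extreme supported solution may keep every normalized objective at about $1/(d-1)$ or less. Yet it is hard to find any supported solution that keeps every objective noticeably below its Nadir value.

For unrestricted spanning tree algorithms, our bounds determine the best polynomial-time ratio only up to an additive constant, under ETH. We leave open whether the ratio $d-k$ can be attained in time $m^{O(k)}\operatorname{poly}(d,\log U)$, which would match Theorem 4 up to the constant in the exponent.
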